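# The Price of Anarchy of Network Creation Games with Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network creation game (NCG) of Fabrikant et al., each of $n$ players buys edges at price $\alpha$ and pays the sum of its distances to the others. For pure Nash equilibria the price of anarchy is known to be $n^{o(1)}$, and for $\alpha>2n$ all pure equilibria are trees. We show that for mixed Nash equilibria the price of anarchy is $\Theta(\min\{\alpha,n\})$. This holds for every $\alpha\ge2$ along a geometrically growing sequence of $n$, and for every $n$ if $\alpha\ge 8n$. The lower bound comes from equilibria in which every outcome is connected and has $\Omega(n^2)$ edges, however expensive edges are.

We then study the game of Brandes, Hoefer and Nick, in which a disconnected pair costs a finite penalty $\beta$, again for $\alpha\ge2$. If $\beta>\alpha+1$, the mixed price of anarchy is exactly $n(\alpha+1)/(\alpha+2n-2)$. If $\beta\ge n$, every mixed equilibrium has $O(n\log\beta+n^2/\alpha)$ edges in expectation. For $\alpha\ge n$ and $\beta\ge\alpha^2$ the maximum is $\Theta(n\min\{n,\log\beta\})$. Finally, for every finite penalty and $\alpha\le 2^{-22}n^2$ we determine the price of anarchy of correlated and coarse correlated equilibria up to a constant factor.

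## 1 Introduction

A basic question about networks built by selfish agents is how much is lost for lack of a central designer. The standard model for this question is the network creation game (NCG) of Fabrikant et al. [12]. Each player is a vertex and may buy incident edges at price $\alpha$. It pays for these edges and for its distances to all other players. A player who cannot reach everybody has infinite cost.

For pure Nash equilibria the loss is small. The price of anarchy was bounded by $O(\sqrt\alpha)$ in [12], by $O(n^{1/3})$ by Albers et al. [1], and by $2^{O(\sqrt{\log n})}$ by Demaine et al. [8]. It is constant for $\alpha\le n^{1-\epsilon}$ [8] and for $\alpha>(1+\epsilon)n$ [4]. For $\alpha>2n$ every pure equilibrium is a tree [11]. Only recently, Alimi et al. [2] showed that the price of anarchy is unbounded, with a lower bound of $\Omega(\sqrt{\log n/\log\log n})$.

Brandes, Hoefer and Nick [7] asked how far such conclusions depend on the infinite cost of disconnection. In their *penalized network creation game* (PCG) an unreachable player costs a finite amount $\beta$. They proved that for $\beta>\alpha+1$ the PCG and the NCG have the same pure equilibria. For smaller penalties the empty network is an equilibrium, and it can cost $\Theta(n)$ times the optimum. Apart from this network, their findings suggest that the size of the penalty matters little.

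All these results concern pure strategies. The price of anarchy, however, was originally defined for mixed equilibria [15], and in many games the bounds for pure equilibria extend to mixed and correlated equilibria and to no-regret learning [18]. Such an extension would be valuable here, because improvement dynamics can cycle [7]. Random equilibrium networks have been studied in other models by Golub and Livne [13] and by Arieli, Baumann and Hann-Caruthers [5]. We know of no previous analysis of the mixed price of anarchy of the NCG or the PCG.

In this paper we show that the extension fails, and that the penalty governs how it fails. When the other players randomize, an edge also insures its buyer against disconnection, and a large penalty makes it rational to insure against very unlikely events. Section 2 introduces the model and gives a simple instance of this effect for finite penalties.

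The main result is Theorem 3.1 in Section 3. In the NCG no player accepts any risk of disconnection, so a mixed equilibrium must be connected with certainty. Nevertheless, for infinitely many $n$ and every $\alpha\ge1000$ we obtain an equilibrium whose outcomes all have at least $n^2/20$ edges. Theorem 3.2 gives $\Omega(n^2)$ edges for all large $n$ when $\alpha\ge8n$.

In Section 4 we derive the following values of the price of anarchy, for $\alpha\ge2$.

| Penalty | Pure equilibria (known) | Mixed equilibria (Theorem 4.1) |
|---|---|---|
| $\beta=\infty$ | $2^{O(\sqrt{\log n})}$, constant for most $\alpha$ | $\Theta(\min\{\alpha,n\})$ if $n=(16^{d+1}-1)/15$ or $\alpha\ge8n$ |
| $\alpha+1<\beta<\infty$ | as for $\beta=\infty$ | exactly $\frac{n(\alpha+1)}{\alpha+2n-2}$ |
| $\sqrt\alpha\le\beta\le\alpha+1$ | at least the ratio of the empty network | at most 3 times that ratio |

Theorem 4.2 quantifies the effect of the penalty on the topology. For $\alpha\ge n$ and $\beta\ge\alpha^2$, the largest expected average degree of a mixed equilibrium is $\Theta(\min\{n,\log\beta\})$.

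In Section 5 we turn to correlated equilibria, where lowering the penalty does not restore efficiency. For $\alpha=n$ their price of anarchy is $\Omega(\sqrt n)$ for every finite $\beta$. Section 6 lists the questions that remain open.

## 2 The Model and Initial Results

Let $V$ be a set of $n\ge2$ players. A strategy of player $u$ is a set $s_u\subseteq V\setminus\{u\}$. If $v\in s_u$, we say that $u$ *buys* $v$ and call $(u,v)$ a *purchase*. A state $s$ defines the undirected graph $G_s$ with an edge $\{u,v\}$ for every purchase $(u,v)$. The cost of $u$ is
$$c_u(s)=\alpha|s_u|+\sum_{v\ne u}dist_s(u,v),$$
and we call the sum its *distance cost*. Here $dist_s(u,v)$ is the length of a shortest path in $G_s$, or $\beta$ if there is no path. The PCG has $1<\beta<\infty$, and the NCG has $\beta=\infty$. We assume $\alpha\ge2$ throughout. All constants in asymptotic notation are absolute, and $\log$ has base 2.

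The social cost is $c(s)=\sum_uc_u(s)$. Its minimum is attained by the empty network or the star [7]:
$$OPT=(n-1)\min\{\beta n,\ \alpha+2n-2\}.\tag{1}$$
Indeed, a component with $k$ vertices has at least $k-1$ edges, so its edges and internal distances cost at least $2k(k-1)+(\alpha-2)(k-1)$. This is at least $2+(\alpha-2)/n$ per ordered pair.

A distribution $\sigma$ on states is a *coarse correlated equilibrium* (CCE) if
$$\mathbb E[c_u(s)]\le\mathbb E[c_u(T,s_{-u})]$$
for every player $u$ and strategy $T$. It is a *correlated equilibrium* (CE) [6] if this also holds conditioned on each value of $s_u$. It is a *mixed Nash equilibrium* (mixed NE) if it is a CCE and the strategies $s_u$ are independent. In a mixed NE every strategy used with positive probability is a best response, so every mixed NE is a CE. For each concept, the price of anarchy is the supremum of $\mathbb E[c(s)]/OPT$ over its equilibria.

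We call $\sigma$ *connected* if $G_s$ is connected with probability 1. In the NCG, expected costs are finite only for connected distributions. Hence the first bound of the next lemma shows that all equilibria of the NCG are connected.

**Lemma 2.1.** *In a CCE every player has expected cost at most $(n-1)\min\{\alpha+1,\ \beta+2\sqrt\alpha\}$. In a connected CE every player has expected distance cost at most $2\sqrt\alpha\,(n-1)$.*

**Proof.** Buying all other players costs exactly $(n-1)(\alpha+1)$.

Now let $u$ buy a random set $T$ that contains each other player independently with probability $1/\sqrt\alpha$. The expected price is $\sqrt\alpha\,(n-1)$. Fix $s$ and $w\neq u$, and let $C$ be the component of $w$ in $G_s-u$. List $C$ by increasing distance from $w$ within $C$, so that the $j$-th vertex has distance at most $j-1$.

Let $J$ be the index of the first vertex that lies in $T$. If there is none, define $J>|C|$ by continuing with independent coin flips. Then $\mathbb E[J]=\sqrt\alpha$. If $J\le|C|$, the new distance from $u$ to $w$ is at most $J$. Otherwise $w$ is either unreachable or at distance at most $|C|<J$. Thus $w$ contributes at most $\beta+\sqrt\alpha$ in expectation, which proves the first statement.

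In a connected CE, let $u$ switch from $s_u$ to $s_u\cup T$. This adds at most $\sqrt\alpha\,(n-1)$ to the expected price of its edges. Every player stays reachable, so the new expected distance cost is at most $\sqrt\alpha\,(n-1)$. The switch is not profitable, and the second statement follows. ∎

For finite $\beta>\alpha+1$ the bound $(n-1)(\alpha+1)$ is attained. The equilibrium is a network version of the volunteer's dilemma [9].

**Theorem 2.1.** *For $\alpha+1<\beta<\infty$ there is a mixed NE with expected social cost $n(n-1)(\alpha+1)$. Its network is disconnected with probability at most $\alpha/(\beta-2)$, and its expected number of purchases is at least $\frac n2\min\{n-1,\ \ln\frac{\beta-2}{\alpha}\}$.*

**Proof.** As $\alpha<\beta-1$, there is $y\in(0,1)$ with $y+(\beta-2)y^{n-1}=\alpha$. Independently, each player buys nothing with probability $y$. Otherwise it *volunteers* and buys everybody.

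Fix players $u\neq v$ and an arbitrary strategy of $u$. If $u$ buys $v$ or $v$ volunteers, their distance is 1. Otherwise it is 2 if a third player volunteers, and $\beta$ if none does. Hence buying $v$ affects only the distance to $v$, and reduces its expectation by
$$y(1-y^{n-2})+(\beta-1)y^{n-1}=\alpha.$$
So all strategies of $u$ have the same expected cost, namely the cost $(n-1)(\alpha+1)$ of volunteering.

The network is disconnected with probability $y^n\le y^{n-1}\le\alpha/(\beta-2)$. The expected number of purchases is $n(n-1)(1-y)$. The last claim follows from the bound on $y^{n-1}$ and from $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$. ∎

## 3 Connected Equilibria

The equilibrium of Theorem 2.1 has no counterpart in the NCG. As $\beta$ grows, it converges to the state in which everybody buys everything, and this state is unstable. For the NCG we need a network that is never disconnected, although each of many edges is a bridge with positive probability.

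The construction has two kinds of players. A *point* buys one edge to a random other point. Two points may then choose each other and be chosen by no further point. Every pair of points is assigned to one *guard*, who always buys at least one of the two. All other guards miss the pair with positive probability, so the responsible guard cannot neglect it. Each guard is responsible for linearly many disjoint pairs, and there are linearly many guards.

The difficulty is that all these unlikely choices must be exact best responses. We obtain this from symmetry.

### 3.1 A Restricted Game

Let $d$ be a sufficiently large integer. The set of points is the vector space $W=\mathbb F_{16}^{\,d}$. The set $A$ of guards consists of its one-dimensional subspaces. With $N=|W|$ and $m=|A|$ we have $N=15m+1$, and the number of players is
$$n=n_d:=\frac{16^{d+1}-1}{15}=16m+1.$$
The cosets of a guard $u$ are called *$u$-lines*. They partition $W$ into $N/16$ sets of size 16. Any two distinct points lie on a common $u$-line for exactly one guard $u$. (Affine planes were used in a different way in [1], to construct pure equilibria with $\alpha=O(\sqrt n)$.)

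In the *restricted game* only the following *admissible* strategies are allowed.

- A point buys exactly one other point and nothing else.
- A guard $u$ buys any set of players that omits at most one point of each $u$-line.

**Lemma 3.1.** *In every admissible state any two guards buy a common point, and every point is within distance 2 of some guard. Hence every guard is within distance 4 of all players, and the diameter is at most 6.*

**Proof.** Every guard buys at least $15N/16$ points, which gives the first claim. If point $w$ buys $w'$, then the guard spanned by $w'-w$ buys $w$ or $w'$. ∎

The restricted game is therefore a finite game with finite costs that do not depend on $\beta$. Every affine bijection of $W$ permutes the points and the guards, and it preserves admissibility and costs. Nash [16, Theorem 2] proved that every finite game has a mixed equilibrium that is invariant under all automorphisms of the game. Let $\sigma$ be such an equilibrium of the restricted game. Thus, for every affine bijection $g$ and every player $u$, the random sets $s_{g(u)}$ and $g(s_u)$ have the same distribution.

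We use three facts about the affine group. The last two hold because a linear bijection can map any pair of independent vectors to any other such pair.

- Translations fix every guard and are transitive on the points.
- The stabilizer of a point is transitive on the other points and on the guards.
- The stabilizer of a guard $u$ is transitive on the other guards and on the ordered pairs $(x,y)$ of points with $y-x\notin u$.

In particular, under $\sigma$ every point buys a uniformly random other point. For the rest of this section we assume $\alpha\ge1000$.

**Lemma 3.2.** *Under $\sigma$ a guard $u$ never buys more than $m/20$ guards. Moreover,*

1. *$\frac1{32}\le\Pr[w\notin s_u]\le\frac1{16}$ for every point $w$,*
2. *$\Pr[v\in s_u]\le\frac1{16}$ for every guard $v\neq u$,*
3. *$\Pr[x\notin s_u\text{ and }y\notin s_u]\ge2^{-11}$ for all points $x,y$ with $y-x\notin u$.*

**Proof.** Suppose $u$ uses a strategy with $15N/16+e$ purchases. Switching to a smallest admissible strategy saves $\alpha e$. By Lemma 3.1 it raises the distance cost by at most $3(n-1)=48m$. Hence $e\le m/20$. So $u$ buys at most $m/20$ guards, and the number of points it omits is between $N/16-m/20\ge N/32$ and $N/16$. Statements 1 and 2 follow by symmetry.

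Any two distinct omitted points $x,y$ satisfy $y-x\notin u$. There are at most $N^2$ ordered pairs of this kind, and all are omitted with the same probability. This probability is at least $\frac N{32}(\frac N{32}-1)/N^2\ge2^{-11}$. ∎

Let $\mathcal E$ be the event that every point is omitted by fewer than $m/2$ guards and every guard is bought by fewer than $m/2$ guards. It depends only on the strategies of the guards. By independence, Lemma 3.2, and a union bound over the players and the sets of $\lceil m/2\rceil$ guards,
$$\Pr[\neg\mathcal E]\le n\,2^m16^{-m/2}=n2^{-m}.\tag{2}$$
On $\mathcal E$ any two points are bought by a common guard. So the edges bought by the guards alone keep any two points, and any two guards, within distance 2. They keep a point and a guard within distance 3.

For a point $w$, let $Z_w$ be the number of guards at distance exactly 3 from $w$. A guard tolerates only $O(\alpha)$ distant points in expectation. As guards are much rarer than points, a point sees too few distant guards to justify a second edge.

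**Lemma 3.3.** *Every point $w$ satisfies $\mathbb E[Z_w\mathbf 1_{\mathcal E}]\le2\alpha/15$.*

**Proof.** Let $F_u$ be the set of points at distance 3 from guard $u$. Suppose $u$ additionally buys a uniformly random other guard. This is admissible, costs at most $\alpha$, and increases no distance. On $\mathcal E$ each point of $F_u$ is bought by more than $m/2$ guards other than $u$. Its distance therefore drops with probability at least $1/2$. Hence $\mathbb E[|F_u|\mathbf 1_{\mathcal E}]\le2\alpha$.

Now $\sum_wZ_w=\sum_u|F_u|$, and $\mathcal E$ is invariant under translations. Thus $\mathbb E[Z_w\mathbf 1_{\mathcal E}]\le2\alpha m/N\le2\alpha/15$. ∎

### 3.2 Removing the Restrictions

We now show that no inadmissible strategy is profitable. Let $\alpha2^n\le\beta\le\infty$.

**Lemma 3.4.** *No guard profits from an inadmissible strategy, and no point profits from buying nothing.*

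**Proof.** An inadmissible strategy of guard $u$ omits two points $x,y$ of one $u$-line. Then $y-x\notin v$ for every guard $v\ne u$. Consider the event that $x$ and $y$ buy each other, no other point buys either of them, and all other guards omit both. On this event $\{x,y\}$ is a component. By independence and Lemma 3.2, its probability is at least
$$\frac1{(N-1)^2}\Big(1-\frac2{N-1}\Big)^{N-2}2^{-11m}\ge2^{-12m}$$
for large $d$. Similarly, a point that buys nothing is isolated with probability at least $\frac14\,32^{-m}\ge2^{-12m}$.

In both cases the deviating player has expected cost at least $\beta2^{-12m}\ge\alpha2^{4m}$. Its cost under $\sigma$ is at most $(\alpha+6)n$, which is smaller. ∎

**Lemma 3.5.** *No point profits from buying two or more players.*

**Proof.** Let $I$ be the set of players who buy the point $w$. If $w$ plays $T$, it has at most $|I|+|T|$ neighbors. So its distance cost is at least $2(n-1)-|I|-|T|$.

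Under $\sigma$ its distance cost is at most $2(n-1)-|I|+Z_w$ on $\mathcal E$. By Lemma 3.1 it is always at most $2(n-1)-|I|+4n$. Using (2) and Lemma 3.3, switching to $T$ with $|T|\ge2$ raises the expected cost by at least
$$\alpha(|T|-1)-|T|-\frac{2\alpha}{15}-4n^22^{-m}\ \ge\ \frac{13\alpha}{15}-3\ >\ 0.\qquad∎$$

**Lemma 3.6.** *No point profits from buying a single guard.*

**Proof.** Fix a point $w$. By symmetry all guards give $w$ the same expected cost. It therefore suffices to compare a uniformly random guard with a uniformly random other point.

Fix strategies of the other players for which $\mathcal E$ holds, and let $G_0$ be the graph in which $w$ buys nothing. Let $Y$ be the set of players at distance 3 from $w$ in $G_0$. All of them are guards, and no player is farther away. Let $i$ be the number of points that buy $w$. We measure savings in distance cost relative to $G_0$.

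An edge to a point $w'$ saves 1 on $w'$ unless $w'$ buys $w$. It also saves 1 on every guard of $Y$ that buys $w'$. Each guard of $Y$ buys at least $15N/16$ points other than $w$. So the average saving is at least
$$1-\frac i{N-1}+\frac{15}{16}|Y|.$$

An edge to a guard $v$ saves $\mathbf 1[w\notin s_v]+\mathbf 1[v\in Y]$ on $v$ itself. It saves 1 on every neighbor of $v$ in $Y$, and nothing else. Fewer than half of the guards omit $w$, and every guard is adjacent to at most $m/2+m/20$ guards. So the average saving is at most
$$\frac12+\frac{1+m/2+m/20}{m}\,|Y|\ \le\ \frac12+\frac{15}{16}|Y|.$$

If $\mathcal E$ fails, an edge to a point still gives distance cost at most $6n$. Since $\mathbb E[i]=1$, buying a guard is more expensive in expectation by at least
$$\tfrac12\Pr[\mathcal E]-\frac1{N-1}-6n\Pr[\neg\mathcal E].$$
By (2) this is positive for large $d$. ∎

**Theorem 3.1.** *There is a constant $d_0$ such that the following holds. Let $n=n_d$ with $d\ge d_0$, and let $\alpha\ge1000$. Then the NCG has a mixed NE in which every outcome is connected, has diameter at most 6, and has at least $n^2/20$ edges. The same distribution is a mixed NE of the PCG for every $\beta\ge\alpha2^n$.*

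**Proof.** Admissible deviations from $\sigma$ are unprofitable by its definition. Lemmas 3.4, 3.5 and 3.6 cover all other deviations. None of the conditions on $d$ depends on $\alpha$ or $\beta$. Lemma 3.1 bounds the diameter. The number of edges between guards and points is at least $\frac{15}{16}mN=(\frac{225}{4096}-o(1))n^2\ge n^2/20$. ∎

### 3.3 Arbitrary Numbers of Players

If edges are expensive, further players can be attached as leaves.

**Theorem 3.2.** *For every sufficiently large $n$ and every $\alpha\ge8n$, the NCG has a mixed NE in which every outcome has $\Omega(n^2)$ edges.*

**Proof.** Take the largest $d$ with $n_d\le n$. Then $n\le16n_d=O(m)$. Add $n-n_d$ *extra* players to the restricted game. Each of them must buy exactly one player, who is a point or a guard. All admissible states now have diameter at most 8, so all distance costs in these states are below $\alpha$. Let $\sigma$ be an equilibrium of the restricted game that is invariant under the affine group and under permutations of the extra players.

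As distance costs are below $\alpha$, every guard buys exactly $15N/16$ points and nothing else. Hence no two guards are adjacent, and the extra players are leaves. Lemma 3.2 and inequality (2) remain valid. As in Lemma 3.4, inadmissible strategies of guards and empty strategies have infinite expected cost. A point or an extra player cannot recover the price of a second edge. Only inadmissible single purchases remain.

Suppose an extra player $b$ buys another extra player $b'$. Its distance to any third player $x$ becomes $1+dist(b',x)$. By the symmetry between $b$ and $b'$, the expected sum of these distances grows by $n-2$. The distance to $b'$ drops by at most 7, so the deviation is unprofitable.

Now consider a point $w$, with $\mathcal E$, $G_0$ and $Y$ as in Lemma 3.6, where $Y$ again denotes the guards at distance 3. On $\mathcal E$, an edge to a guard $z$ shortens only the distances to $z$ and its leaves, because no two guards are adjacent. An edge to a leaf attached to a player $z$ also shortens only the distances to $z$ and its leaves. Each of these distances drops by at most 3. By symmetry, an extra player chooses any given player with probability at most $1/m$, independently of the others. So in both cases the expected saving on $\mathcal E$ is at most $3(2+n/m)=O(1)$.

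An edge to a random point saves at least $\frac{15}{16}|Y|$ on average. On $\mathcal E$, a guard belongs to $Y$ whenever it omits $w$ and no point buys $w$. Thus
$$\mathbb E[|Y|\mathbf 1_{\mathcal E}]\ge m\Big(\frac1{16}\cdot\frac14-n2^{-m}\Big)=\Omega(m).$$
The outcomes outside $\mathcal E$ contribute at most $8n^22^{-m}$ to the distance cost of this strategy. So $w$ prefers to buy a point, and $\sigma$ is a mixed NE. Every outcome has at least $n_d^2/20=\Omega(n^2)$ edges. ∎

## 4 Price of Anarchy

### 4.1 Social Cost

The constructions above match the upper bounds of Lemma 2.1.

**Theorem 4.1.** *Let $\alpha\ge2$ and $\rho=\frac{n(\alpha+1)}{\alpha+2n-2}=\Theta(\min\{\alpha,n\})$. The following statements hold for the price of anarchy of mixed NE, of CE, and of CCE.*

1. *In the NCG it is at most $\rho$. It is $\Theta(\min\{\alpha,n\})$ if $n=n_d$ for some $d$, or if $\alpha\ge8n$.*
2. *For $\alpha+1<\beta<\infty$ it is exactly $\rho$.*
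3. *For $\sqrt\alpha\le\beta\le\alpha+1$ it lies between $\rho_\emptyset$ and $3\rho_\emptyset$, where $\rho_\emptyset=\max\{1,\frac{\beta n}{\alpha+2n-2}\}$ is the ratio of the empty network.*

**Proof.** It suffices to prove the upper bounds for CCE and the lower bounds for mixed NE. For $\beta>\alpha+1$ the star attains the minimum in (1). Lemma 2.1 then gives the upper bound $\rho$, and Theorem 2.1 gives statement 2.

The equilibria of Theorems 3.1 and 3.2 have social cost $\Omega(\alpha n^2)$, and hence ratio $\Omega(\rho)$. In the remaining cases of statement 1, either $\alpha$ or $n$ is bounded by a constant. Then $\rho=O(1)$, and the star bought by its center is an equilibrium with ratio 1.

For $\beta\le\alpha+1$ the empty network is a pure NE [7], since each purchase costs $\alpha$ and saves $\beta-1$. For $\beta\ge\sqrt\alpha$, Lemma 2.1 bounds the social cost of every CCE by $3\beta n(n-1)$. This proves statement 3. ∎

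Bounds proved by a smoothness argument hold for all CCE [18]. For finite $\beta>\alpha+1$, no such argument can therefore give a bound below $\rho$, although the pure price of anarchy is $n^{o(1)}$.

### 4.2 Number of Edges

Theorem 3.1 needs an infinite or exponentially large penalty. We now show that this is unavoidable. The reason is that independent choices of many edges create many independent detours.

The next lemma combines the greedy spanner of Althöfer et al. [3] with the sampling argument of Karger, Klein and Tarjan [14]. Related sampling ideas are used for fault-tolerant spanners [10, 17]. Here each player has to recognize its dispensable edges without seeing the realized network. Let $L=2\lceil\log n\rceil$.

**Lemma 4.1.** *Let the strategies $s_u$ be independent, let $X=\sum_u\mathbb E|s_u|$, and let $K\ge1$ be an integer. There are sets $R_u\subseteq s_u$, each depending only on $s_u$, with the following properties.*

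1. *$\sum_u\mathbb E|R_u|\ge X/2-8Kn$.*
2. *Conditioned on $s_u$, each $v\in R_u$ is, with probability at least $1-2^{-K}$, joined to $u$ by a path of length at most $L$ in the state $(s_u\setminus R_u,s_{-u})$.*

**Proof.** Give each player a uniformly random color from $\{1,\dots,K\}$, and mark each ordered pair of players with probability $1/2$. All these choices are independent. An *$i$-detour* for a purchase $(u,v)$ is a path from $u$ to $v$ of length at most $L$ in which every edge is either a marked purchase of $u$ or is bought by a player of color $i$ other than $u$.

Fix a state $s$ and a color $i$. We claim that the expected number of purchases without an $i$-detour is at most $4Kn$.

We build a graph $F$, initially empty, by processing the players in a fixed order. For player $u$ we start with $P=\emptyset$ and scan its purchases in a fixed order. Call $(u,v)$ *open* if at its turn $F\cup P$ has no path of length at most $L$ from $u$ to $v$. If it is open and marked, add it to $P$. After the scan, add $P$ to $F$ if $u$ has color $i$.

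A purchase that is not open has an $i$-detour. Whether $(u,v)$ is open depends neither on its own mark nor on the color of $u$. So the expected number of open purchases is $2K\,\mathbb E|F|$.

By construction, $F$ has no cycle of length at most $L$. A graph with at least $2n$ edges has a subgraph of minimum degree at least 3, and breadth-first search in this subgraph finds such a cycle. Hence $|F|<2n$, which proves the claim.

Now fix the colors and marks. For $v\in s_u$, let $b_i(u,v)$ be the probability, conditioned on $s_u$, that $(u,v)$ has no $i$-detour. Let $b(u,v)$ be the average of these $K$ numbers, and put
$$R_u=\{v\in s_u:\ (u,v)\text{ is unmarked and }b(u,v)\le1/2\}.$$
Conditioned on $s_u$, the events for different colors depend on disjoint sets of players. For $v\in R_u$, the probability that there is no detour at all is therefore
$$\prod_ib_i(u,v)\le b(u,v)^K\le2^{-K}.$$
All detours survive when $u$ drops $R_u$, because $u$ keeps its marked purchases. This proves property 2.

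Finally, average over colors, marks and states. The expected number of unmarked purchases is $X/2$. By the claim and Markov's inequality, the expected number of purchases with $b(u,v)>1/2$ is at most $8Kn$. So some choice of colors and marks satisfies property 1. ∎

**Theorem 4.2.** *For $\alpha\ge2$ and $n\le\beta<\infty$, every mixed NE has $O(n\log\beta+n^2/\alpha)$ purchases in expectation. For $\alpha\ge n$ and $\alpha^2\le\beta<\infty$, the largest expected number of edges in a mixed NE is $\Theta(n\min\{n,\log\beta\})$.*

**Proof.** Apply Lemma 4.1 with $K=\lceil\log(n\beta)\rceil$. Let $D_u$ be the expected distance cost of $u$, and let $r$ be a player who minimizes it. Following an idea of Albers et al. [1], we let a player $u$ drop $R_u$ and buy $r$. If $u=r$, it only drops $R_u$.

In each state $s$, fix a shortest path from $r$ to every player $w$ that $r$ can reach. Let $o_u(w)$ be the number of edges of this path bought by $u$. Put $o_u(w)=0$ if $r$ cannot reach $w$.

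Suppose all players of $R_u$ remain within distance $L$ of $u$. Then the new distance from $u$ to $w$ is at most
$$1+dist_s(r,w)+L\,o_u(w).$$
For reachable $w$, go to $r$ and follow the fixed path, replacing dropped edges by detours. For unreachable $w$ the bound holds because $\beta\ge n$, so no distance exceeds $\beta$.

The supposition fails with probability at most $n2^{-K}$, and the distance cost is always at most $n\beta$. Failures thus contribute at most $n$ to the expectation. The deviation is unprofitable and $D_r\le D_u$, so
$$\alpha\,\mathbb E|R_u|\le\alpha+2n+L\,\mathbb E\sum_wo_u(w).$$
Every edge has at most two buyers. By Lemma 2.1 this gives $\mathbb E\sum_{u,w}o_u(w)\le2D_r\le3\alpha n$. Summing over $u$ and dividing by $\alpha$, we get
$$\frac X2-8Kn\le n+\frac{2n^2}\alpha+3Ln.$$
Both $K$ and $L$ are $O(\log\beta)$, which proves the first statement.

For the second statement, the upper bound follows from the first and from the trivial bound $n^2$. The lower bound is Theorem 2.1. Indeed, $\beta\ge\alpha^2$ gives $(\beta-2)/\alpha\ge\sqrt\beta/2$, which suffices for $\beta\ge16$, and there are at least half as many edges as purchases. For $\beta<16$ the star suffices. ∎

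**Corollary 4.1.** *For $\alpha\ge2$ and $n\le\beta<\infty$, every connected mixed NE has expected social cost $O(\log\beta+\sqrt n)\cdot OPT$.*

**Proof.** Some player uses a nonempty strategy, while buying nothing costs at most $(n-1)\beta$. Hence $\alpha\le(n-1)\beta$, and (1) gives $OPT=\Omega(n(\alpha+n))$. By Theorem 4.2 the edges cost $O(\alpha n\log\beta+n^2)$. By Lemma 2.1 the distances cost at most $2\sqrt\alpha\,n^2\le n^{3/2}(\alpha+n)$. ∎

So among penalties $\beta\ge n$, a connected mixed NE with ratio $\Omega(n)$ requires $\beta=2^{\Omega(n)}$. For $\alpha=n$, the penalty in Theorem 3.1 is thus optimal up to the constant in the exponent.

## 5 Correlated Equilibria

Theorem 4.1 does not cover $\beta<\sqrt\alpha$. We show that for correlated equilibria the term $\sqrt\alpha$ in Lemma 2.1 is then the correct one.

Brandes, Hoefer and Nick [7] found that a cycle of length 5 can be a component of a pure equilibrium. With correlation, very long cycles become stable. A player who does not know the members of its own cycle cannot aim a shortcut. Most attempts attach it to another cycle, whose distances far exceed the penalty.

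**Lemma 5.1.** *For $2\le\alpha\le2^{-22}n^2$ and $\beta\le\sqrt\alpha/2$, there is a CE in which every outcome is a disjoint union of cycles and has social cost $\Omega(n^2\sqrt\alpha)$.*

**Proof.** Let $\ell=\lfloor(n\sqrt\alpha/32)^{1/2}\rfloor$. The bounds on $\alpha$ give $\ell^2\ge16\alpha$ and $\ell\le n/256$. Arrange $n$ positions in directed cycles with lengths between $\ell$ and $2\ell$. Assign the players to the positions uniformly at random, and let each player buy its successor. Every player has distance cost at least $\lfloor\ell^2/4\rfloor$, which gives the bound on the social cost.

Fix a player $u$, and condition on its position and its successor $v$. The other players are distributed uniformly over the remaining positions. Consider a deviation to $T$. Put $k=|T\setminus\{v\}|$ and $x=2k\ell/n$. Only edges of $u$ can join different cycles, so we may account for the cost of $u$ separately on each cycle.

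Suppose the cycle of $u$ has length $\lambda$. It originally costs $\alpha+\lfloor\lambda^2/4\rfloor\le2\ell^2$. With no purchase in this cycle it costs $\lambda(\lambda-1)/2\ge\alpha+\lambda^2/4$. So $u$ saves on its own cycle only if $T\setminus\{v\}$ meets it, which has probability at most $x$. The expected saving is at most
$$2\ell^2\min\{1,x\}.\tag{3}$$

Next consider another cycle, of length $\lambda$, that contains $j\ge1$ members of $T$. At most $2j$ of its vertices have any given distance from $u$. So its cost is now at least
$$\alpha j+\frac{\lambda^2}{4j}\ge\lambda\sqrt\alpha\ge2\beta\lambda.$$
Its old cost was $\beta\lambda$. The increase is therefore at least $\frac12(\alpha j+\frac{\ell^2}{4j})$, that is, at least $\frac12(\alpha+\frac{\ell^2}{4j^2})$ for each of the $j$ members.

A member of $T\setminus\{v\}$ lies outside the cycle of $u$ with probability at least $1/2$. Given its position, the expected value of $j$ for its cycle is at most $1+(k-1)\frac{2\ell-1}{n-3}\le1+x$. By Jensen's inequality, the expected increase on all other cycles is at least
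$$\frac k4\Big(\alpha+\frac{\ell^2}{4(1+x)^2}\Big).\tag{4}$$

If $x\le1$, then (4) is at least $k\ell^2/64\ge4k\ell^3/n=2\ell^2x$. If $x>1$, then (4) is at least
$$\frac14\Big(k\alpha+\frac{n^2}{64k}\Big)\ge\frac{n\sqrt\alpha}{16}\ge2\ell^2.$$
In both cases (4) is at least (3), so the deviation is unprofitable. ∎

**Theorem 5.1.** *For $2\le\alpha\le2^{-22}n^2$ and $1<\beta<\infty$, the price of anarchy of both CE and CCE is*
$$\Theta\left(\frac{\min\{\alpha,\ \beta+\sqrt\alpha\}}{\min\{\beta,\ 1+\alpha/n\}}\right).$$

**Proof.** By (1), $OPT=\Theta(n^2\min\{\beta,1+\alpha/n\})$. Lemma 2.1 gives the upper bound. The lower bound is attained by Theorem 2.1 for $\beta>\alpha+1$, by the empty network for $\sqrt\alpha/2<\beta\le\alpha+1$, and by Lemma 5.1 for $\beta\le\sqrt\alpha/2$. ∎

## 6 Conclusions

The efficiency of selfish network creation depends on the restriction to pure strategies. Independent randomization raises the price of anarchy of the NCG to $\Theta(n)$, even at edge prices for which all pure equilibria are trees. Raising the penalty beyond $\alpha+1$ has no effect on pure equilibria. For mixed equilibria with $\alpha\ge n$ and $\beta\ge\alpha^2$, its logarithm determines the largest possible density.

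Three questions remain open. First, for $\alpha<8n$ our lower bound for the NCG is proved only for $n=n_d$, and we expect it to hold for all $n$. Second, we have not determined the mixed price of anarchy for $\beta$ much smaller than $\sqrt\alpha$, since Lemma 5.1 uses correlation. Third, our connected mixed equilibria are expensive because of their edges, while their distances are short. It would be interesting to know whether the term $\sqrt n$ in Corollary 4.1 can be replaced by $n^{o(1)}$, as it can for pure equilibria of the NCG.
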